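# How Much Randomization Helps in Byzantine Fault-Tolerant Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study min-max optimization of the continuous cost functions of $n$ agents on a $d$-dimensional cube, when up to $f$ agents are faulty. An output *serves* a non-faulty agent if that agent's cost is at most the min-max value of the non-faulty costs. The algorithm of Liu and Vaidya serves all but $f$ non-faulty agents, which is optimal among deterministic algorithms. We ask how many can be served in expectation by a random output that the adversary cannot foresee, with no limit on computation.

We give a randomized algorithm with the optimal worst-case guarantee for every $f<n$. It serves an expected fraction at least $(n-f)/(n+f)$ of the non-faulty agents. For $n=2f+1$, the deterministic guarantee is one agent, whereas the optimal fraction lies between $1/3$ and $1/e+O(1/f)$.

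When faults are rare, we show that little can be gained. Let $r=f/(n-f)$. With exactly $f$ faulty agents, the optimal expected number of unserved agents is $(1-\gamma)f$, where $\gamma=r^{(1+o(1))/r}$ as $r\to0$. For convex costs and $n\ge(d+1)f$, we obtain $\gamma=\Theta_d(r^d)$. If the costs are convex, serving means meeting a known attainable target, and $f\ge d$, then $\gamma=\Theta(f/n+1/d^2)$.

## 1 Introduction

Consider $n$ agents, where agent $i$ has a cost function $Q_i$ on $X=[0,1]^d$. Up to $f$ agents are Byzantine faulty and may present arbitrary functions, with $1\le f<n$. The remaining agents form an unknown set $\mathcal H$, and their costs are continuous. For a set $S$ of agents, write
$$v(S)=\min_{x\in X}\max_{i\in S}Q_i(x).$$
A point $x$ **serves** agent $i\in\mathcal H$ if $Q_i(x)\le v(\mathcal H)$. For example, if the costs are travel times to a meeting place, a person is served if they arrive by the earliest time at which all honest participants could have met.

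Liu and Vaidya [1] introduced this problem, assuming $n\ge2f+1$. They showed that a minimizer of the $(f+1)$-th largest cost serves all but $f$ non-faulty agents. Throughout, let
$$m=n-f,\qquad r=f/m .$$
Their algorithm thus serves at least a fraction $1-r$ of $\mathcal H$.

No deterministic algorithm does better. Take two groups of $\min\{f,m\}$ agents with costs $x_1$ and $1-x_1$, and give all other agents cost zero. Any output has positive cost for one group. That group may be non-faulty and the other faulty, in which case $v(\mathcal H)=0$. In particular, only one agent can be guaranteed service when $n=2f+1$, and none when $n\le2f$.

In this example, a coin flip between $x_1=0$ and $x_1=1$ halves the expected loss. The question is how far randomization improves the guarantee on the worst input.

A randomized algorithm has **guarantee** $\sigma$ if, for every input and every $\mathcal H$ with $|\mathcal H|\ge m$, the expected fraction of $\mathcal H$ that it serves is at least $\sigma$. The adversary knows the algorithm and all non-faulty costs, but not the random draw. From now on, $\sigma$ denotes the supremum of the achievable guarantees. Define the **saving** $\gamma$ by
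$$\sigma=1-r+r\gamma. \tag{1}$$
With exactly $f$ faulty agents, this corresponds to $(1-\gamma)f$ unserved non-faulty agents in expectation.

We also consider two variants. In the *convex* variant, the non-faulty costs are convex. In the *target* variant, the algorithm is given a number $\tau$ with the promise $\tau\ge v(\mathcal H)$, and "served" means $Q_i(x)\le\tau$. In the meeting example, $\tau$ is a starting time fixed in advance. We write $\gamma_{\rm cvx}$, $\gamma^{\rm tar}$ and $\gamma^{\rm tar}_{\rm cvx}$ for the corresponding savings.

**Contributions of this report.** In Section 3, we give an algorithm for arbitrary continuous costs and prove that it is exactly optimal for all $n$ and $f$. Its guarantee is at least $(n-f)/(n+f)$, even with a faulty majority. In Sections 4–6, we prove the following bounds on the saving, each by an algorithm and a matching construction.

| | Arbitrary continuous costs | Convex costs |
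|---|---|---|
| No target | $r^{(1+o(1))/r}$, as $r\to0$ | $\Theta_d(r^d)$, for $n\ge(d+1)f$ |
| Known target | exactly $f/n$ | $\Theta(f/n+1/d^2)$, for $f\ge d$ |

Thus the bound of [1] can always be improved in expectation. As $f/n\to0$, the saving tends to zero in three of the four settings. It stays bounded away from zero, in fixed dimension, when we have both convexity and a target.

## 2 Related work

The closest work is [1]. Its Observation 2 shows that the loss of $f$ agents is unavoidable for algorithms that also announce a useful upper bound on the costs of the remaining agents, valid in every execution. Our algorithms output only a point, so the results are consistent. We know of no earlier bounds on the expected number of agents served.

Other work on Byzantine optimization considers sums of costs [2] or saddle points of a common objective [3]. Liu and Vaidya [4] study the intersection of the non-faulty agents' sets under a redundancy assumption. Our target variant asks for one point lying in many of the sets $\{x:Q_i(x)\le\tau\}$, with no redundancy assumed.

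Constantinescu and Wattenhofer [5] optimize a lottery against Byzantine agents in a different problem, that of selecting a team from self-reported skill values. Blanc [6] determines the optimal error of randomized hypotheses under several models of adversarial noise. There, the prediction at each test point can be chosen separately. Here, one point must be shared by all agents, and the benchmark $v(\mathcal H)$ depends on who is faulty.

Several of our tools are known. The sum-of-squares count in Claim 2 is an ordered version of the usual proof of the Johnson bound. Answering a mixed strategy by sampling from it, as in Claim 5, is familiar from maximal lotteries [7]. The use of a Radon point of random samples to square a failure probability is due to Clarkson et al. [8]. Lemma 1 combines the neighborliness of cyclic polytopes [9] with the classical separation of zeros of orthogonal polynomials [10, Chapter 3].

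## 3 An optimal randomized algorithm and its performance bounds

An algorithm receives all $n$ functions. Ours first replace by zero any function that is not continuous or, in the convex variant, not convex. Then $v(S)$ is attained for every nonempty $S$, and we fix a minimizer $y(S)$.

**Observation 1.** It suffices to prove an algorithm's guarantee for all sets $\mathcal H$ of size $m$. For larger $\mathcal H$, average the guarantee over the $m$-subsets $S\subseteq\mathcal H$, using $v(S)\le v(\mathcal H)$.

For impossibility results, we fix one input and choose $\mathcal H$ at random among $m$-sets. The distribution of the output does not depend on this choice. It therefore suffices to bound the average performance of each fixed point $x$. The faulty agents in these constructions hold legitimate cost functions and can follow any protocol correctly, so the bounds also apply to distributed algorithms.

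**Randomized fault-tolerant algorithm.**

- List all $m$-subsets of $[n]$ as $S_1,S_2,\dots$, with $v(S_1)\le v(S_2)\le\cdots$.
- In this order, set
$$w_l=\max\Big\{0,\ 1-\frac1m\sum_{j<l}w_j|S_j\cap S_l|\Big\}.$$
- Output $y(S_l)$ with probability proportional to $w_l$.

The point $y(S_1)$ minimizes the $(f+1)$-th largest cost, as in [1], and has weight 1. A later set receives weight only if the earlier sets cover its members too little.

**Bounds for the algorithm.** A **schedule** is a finite sequence of $m$-subsets $S_1,\dots,S_k$ of $[n]$, with weights $w_l>0$, such that
$$\sum_{j\le l}w_j|S_j\cap S_l|\le m\qquad\text{for all }l. \tag{2}$$
Its **length** is $T=\sum_lw_l$. Let $T^*$ be the supremum of the lengths of schedules.

**Claim 1.** *For arbitrary continuous costs and every $d\ge1$, we have $\sigma=1/T^*$, and the algorithm above achieves this guarantee. No algorithm does better even for non-negative 1-Lipschitz costs on $[0,1]$.*

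*Proof.* The sets to which the algorithm gives positive weight satisfy (2) with equality. Hence its total weight $T$ is at most $T^*$.

Suppose $\mathcal H=S_l$. For $j\le l$, the point $y(S_j)$ serves all of $S_j\cap S_l$, because $v(S_j)\le v(S_l)$. By the choice of $w_l$, the expected number served is at least
$$\frac1T\sum_{j\le l}w_j|S_j\cap S_l|\ge\frac mT\ge\frac m{T^*}.$$

Conversely, take any schedule with $k$ sets and length $T$. Let $v_l=1/(l+1)$, so that these values *decrease* along the schedule. Define
$$Q_i(x)=\min\Big\{1,\ \min_{l:\,i\in S_l}\big(v_l+2k|x_1-l/k|\big)\Big\}, \tag{3}$$
where an empty minimum is $+\infty$. Then $v(S_j)\le v_j<1$. Choose $\mathcal H=S_j$ with probability $w_j/T$.

A point $x$ that serves anyone satisfies $|x_1-l/k|<1/(2k)$ for exactly one $l$. If $j>l$, then $v_j<v_l$ and $x$ serves nobody. If $j\le l$, it serves only members of $S_j\cap S_l$. By (2), it serves at most $m/T$ agents on average. Thus $\sigma\le1/T$. Dividing all costs by $2k$ makes them 1-Lipschitz and changes nothing else. ∎

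To estimate $T^*$, we run a schedule in continuous time. The sets become active in order, and $S_l$ stays active for time $w_l$. Let $S(t)$ be the active set, and let $P_i(t)$ be the time that agent $i$ has spent in active sets up to time $t$. At the end of step $l$, the left side of (2) equals $\sum_{i\in S_l}P_i$. Therefore
$$0\le P_i(t)\le t,\qquad\sum_iP_i(t)=mt,\qquad\sum_{i\in S(t)}P_i(t)\le m. \tag{4}$$

**Claim 2.** *For arbitrary continuous costs and all $1\le f<n$,*
$$\frac{n-f}{n+f}\le\sigma\le\frac{n-f+1}{2(f+1)} .$$
*If $n\ge2f$, then also $\sigma\le(1+1/m)^{-f}$.*

*Proof.* Since $(n+f)/(n-f)=1+2r$, the first inequality says that $T^*\le1+2r$. Suppose a schedule has length $T>1+2r$. Let $E(t)=\sum_iP_i(t)^2$. By (4),
$$E'(t)=2\sum_{i\in S(t)}P_i(t)\le2m\min\{t,1\},$$
so $E(T)\le m(2T-1)$.

Let $A=\sum_{i\in S(T)}P_i(T)\le m$. By the Cauchy–Schwarz inequality,
$$E(T)\ge\frac{A^2}m+\frac{(mT-A)^2}f\ge m+\frac{m^2(T-1)^2}f .$$
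The last step holds because the middle expression decreases in $A$ for $A\le m^2T/n$, and $m<m^2T/n$. Comparing the two bounds on $E(T)$ gives $T-1\le2f/m$, a contradiction.

For the other inequalities, take $S_l=\{l,\dots,l+m-1\}$ for $1\le l\le f+1$. Set $t_l=0$ for $l\le0$, and for $l\ge1$ set
$$t_l=1+\frac1m\sum_{a=1}^mt_{l-a},\qquad w_l=t_l-t_{l-1}.$$
Then $w_1=1$ and $w_{l+1}=(t_l-t_{l-m})/m>0$. The left side of (2) equals $\sum_{a=1}^m(t_l-t_{l-a})=m$. So this is a schedule of length $t_{f+1}$.

The sequence $2l/(m+1)$ satisfies the same recurrence and is non-positive for $l\le0$. By induction, $t_{f+1}\ge2(f+1)/(m+1)$. Finally, $t_{l+1}=(1+1/m)t_l$ for $1\le l\le m$. Hence $t_{f+1}=(1+1/m)^f$ when $f\le m$. ∎

**Observation 2.** For $n=2f+1$, Claim 2 gives $1/3<\sigma\le1/e+O(1/f)$. For a large faulty majority, its bounds agree asymptotically: if $m\to\infty$ and $m/n\to0$, then $\sigma=(\frac12+o(1))\,m/n$.

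**Observation 3.** The algorithm also works with a trusted server that sees only function values. Suppose the non-faulty costs are $L$-Lipschitz. The server requests all values on a finite $\delta$-net of $X$, fills in missing replies with zeros, and runs the algorithm on the net. Restricting to the net raises $v(\mathcal H)$ by at most $L\delta$. So, in expectation, a fraction at least $\sigma$ of the non-faulty agents have cost at most $v(\mathcal H)+L\delta$. The only random draw takes place after all messages have been received.

## 4 The saving when faults are rare

The first bound of Claim 2 exceeds $1-r$ only when $n<3f$. We now show that the saving is positive for all $n>2f$, and that it decays faster than exponentially in $n/f$.

**Claim 3.** *Consider arbitrary continuous costs and $n>2f$. Let $\Lambda>0$ solve $(e^\Lambda-1)/\Lambda=1/r$. Then $\sigma=(1-r)/(1-u^*)$, where*
$$r\,e^{-\Lambda m/f}\ \le\ u^*\ \le\ \min\big\{e^{-\Lambda(m+1)/(f+1)},\ r^{1/r}\big\}. \tag{5}$$
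*In particular, $\gamma>0$, and $\gamma=r^{(1+o(1))/r}$ as $r\to0$, uniformly in $f$.*

*Proof.* Set $u^*=1-(1-r)T^*$, so that the formula for $\sigma$ is Claim 1. For a weighted sequence of $m$-sets run in continuous time, define
$$u(t)=1-(1-r)t,\qquad z_i(t)=1-(1-r)P_i(t),\qquad F(t)=[n]\setminus S(t).$$
Then $u\le z_i\le1$. Using $\sum_iP_i=mt$ and $(1-r)m=m-f$, we get
$$\sum_{i\in F(t)}z_i-mu=(1-r)\Big(\sum_{i\in S(t)}P_i-m\Big). \tag{6}$$
For a schedule, therefore, $\sum_{i\in F(t)}z_i\le mu$ at all times.

*Lower bound on $u^*$.* Fix a schedule. While $u>0$, use $s=\ln(1/u)$ as the time variable, and put $\zeta_i=z_i/u\in[1,e^s]$. Within each step,
$$\frac{d\zeta_i}{ds}=\zeta_i\quad(i\in F),\qquad\frac{d\zeta_i}{ds}=\zeta_i-1\ge0\quad(i\notin F).$$
Also $\sum_{i\in F}\zeta_i\le\min\{m,fe^s\}$.

Let $Z=e^\Lambda$, which exceeds $1/r$. Define
$$\Psi(\zeta)=\int_1^\zeta\frac{\max\{Z-a,0\}}a\,da,\qquad\Phi=\sum_{i=1}^n\Psi(\zeta_i).$$
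The function $\Psi$ is non-decreasing and concave. Since $Z-1=\Lambda/r$, its maximum is
$$\Psi(Z)=Z\Lambda-Z+1=\Lambda(fZ-m)/f. \tag{7}$$
The potential $\Phi$ starts at zero and satisfies
$$\frac{d\Phi}{ds}\ge\sum_{i\in F}(Z-\zeta_i)\ge fZ-\min\{m,fe^s\}.$$
Let $s_0=\ln(1/r)$. For $s\ge s_0$, integration gives
$$\Phi\ge f\Psi(1/r)+(fZ-m)(s-s_0).$$

On the other hand, the average of $\zeta_i$ over $F$ is at most $1/r$. By Jensen's inequality,
$$\Phi\le f\Psi(1/r)+m\Psi(Z).$$
Together with (7), these give $s\le s_0+\Lambda m/f$. Since $u$ is continuous and starts at 1, it never falls below $re^{-\Lambda m/f}$. This holds for every schedule, which proves the lower bound.

*Upper bound on $u^*$.* We slide the excluded set across the agents. Let $F_l=\{l,\dots,l+f-1\}$ and $S_l=[n]\setminus F_l$, for $1\le l\le m+1$. Define
$$U_1=\dots=U_f=1,\qquad U_{l+f}=\frac1m\sum_{i\in F_l}U_i,\qquad w_l=\frac{U_{l+f-1}-U_{l+f}}{1-r}.$$
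We have $U_{f+1}=r<1$ and $U_{l+f+1}-U_{l+f}=(U_{l+f}-U_l)/m$. By induction, all weights are positive. During step $l$, the value $u$ falls from $U_{l+f-1}$ to $U_{l+f}$.

Agent $i$ first enters $F(t)$ when $u=U_i$, having belonged to every earlier active set. Hence $z_i=U_i$ throughout its stay in $F(t)$. At the end of step $l$, the left side of (6) is therefore zero. So (2) holds, and $u^*\le U_{n+1}$.

Suppose $\theta\ge0$ satisfies $\sum_{j=1}^fe^{j\theta}\le m$. Induction on the recurrence gives $U_i\le e^{\theta(f-i)}$, and so $u^*\le e^{-\theta(m+1)}$. One valid choice is $\theta=\ln(1/r)/f$. Another is $\theta=\Lambda/(f+1)$, because convexity gives
$$\sum_{j=1}^fe^{j\theta}\le\int_{1/2}^{f+1/2}e^{\theta a}\,da\le\frac f{f+1}\int_0^{f+1}e^{\theta a}\,da=f\,\frac{e^\Lambda-1}\Lambda=m .$$
This proves (5).

Finally, (1) gives
$$\gamma=\frac{(1-r)u^*}{r(1-u^*)} .$$
The last assertion follows because $\Lambda=(1+o(1))\ln(1/r)$ as $r\to0$. ∎

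For fixed $r$ and $f\to\infty$, the first upper bound in (5) tends to $e^{-\Lambda/r}$. In this limit, (5) determines $u^*$ to within a factor $1/r$.

## 5 Convex cost functions

The costs in (3) are not convex. With convex costs, an algorithm can combine candidate solutions. Radon's theorem states that any list of $d+2$ points in $\mathbb R^d$ can be split into two parts whose convex hulls meet. A common point is called a **Radon point**. It lies in the convex hull of any $d+1$ of the points, since deleting one point leaves one part intact.

**Claim 4.** *For convex costs on $[0,1]^d$,*
$$\gamma_{\rm cvx}\ge\frac{r^d}{(8d+8)^{d+2}}\quad\text{if }n\ge2f,\qquad\gamma_{\rm cvx}\le\Big(\frac f{n-df}\Big)^d\quad\text{if }n\ge(d+1)f .$$
*In particular, $\gamma_{\rm cvx}=\Theta_d(r^d)$ for $n\ge(d+1)f$.*

*Proof.* We first give the algorithm. Let $\theta=1/(2d+2)$ and $\rho=\theta r/4\le1/16$.

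- For $j=0,\dots,d+1$, consider the $f$-sets that meet $F_0\cup\dots\cup F_{j-1}$ in at most $\theta f$ agents. If there is none, end this loop. Otherwise, choose such a set $F_j$ minimizing $v_j=v([n]\setminus F_j)$, and let $y_j=y([n]\setminus F_j)$.
- Give weight $\rho^j$ to each point $y_j$ found with $j\le d$.
- If $F_{d+1}$ exists, give weight $\theta^2\rho^d$ to a Radon point $z$ of $y_0,\dots,y_{d+1}$.
- Draw the output in proportion to these weights.

The values $v_j$ are non-decreasing, and the total weight is at most 2.

Let $F$ be the faulty set, with $|F|=f$. Let $l$ be the largest index with $v_l\le v(\mathcal H)$, which exists by the choice of $F_0$. Define the *advantage* of a point as $f$ minus the number of non-faulty agents it leaves unserved. Every point has advantage at least $-m$. For $j\le l$, the point $y_j$ has advantage at least $|F_j\cap F|$.

If $l\le d$, then $F$ meets $F_0\cup\dots\cup F_l$ in more than $\theta f$ agents. Otherwise $F$ would have been eligible at step $l+1$, contradicting the choice of $l$. So, if $l\le d$, the points $y_0,\dots,y_l$ have total weighted advantage at least $\rho^l\theta f$. There are three cases.

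- If $l<d$, the other points have total weight at most $2\rho^{l+1}$. They subtract at most $2\rho^{l+1}m=\rho^l\theta f/2$.
- If $l=d$, the only other possible output is $z$. It lies in the convex hull of $y_0,\dots,y_d$, so it serves every non-faulty agent outside $F_0\cup\dots\cup F_d$. Its advantage is at least $-df$, and it subtracts at most $\theta^2\rho^ddf\le\rho^d\theta f/2$.
- If $l=d+1$, an agent belonging to at most one $F_j$ has cost at most $v(\mathcal H)$ at $d+1$ of the points, and hence at $z$. At most $(d+1)\theta f=f/2$ agents belong to two or more of the $F_j$. So $z$ has advantage at least $f/2$, and the other points have non-negative advantage.

In all cases, the total weighted advantage is at least $\theta^2\rho^df/2$. Thus $\gamma_{\rm cvx}\ge\theta^2\rho^d/4$, which gives the first bound.

We now give the construction. Write $x_0=1-\sum_{j=1}^dx_j$. For $0\le j\le d$, let a group $G_j$ of $f$ agents have cost $3d^3|x_j|$. The remaining $b=n-(d+1)f$ agents have cost $\sum_{j=1}^djx_j$. If $G_l$ is the faulty set, the point with $x_l=1$ and all other $x_j=0$ shows that $v(\mathcal H)\le l$.

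Let $q=f/(f+b)$. Choose $G_l$ to be faulty with probability $\mu_l$, where $\mu_0+\dots+\mu_l=q^{d-l}$.

Fix $x\in X$, and let $J=\{j:|x_j|>1/(3d^2)\}$. This set is nonempty because $x_0+\dots+x_d=1$. Each group indexed by $J$ has cost greater than $d$, so it is unserved whenever it is non-faulty.

- If $|J|\ge2$, at least $f$ non-faulty agents are always unserved.
- If $J=\{0\}$, the average number unserved is at least $f(1-q^d)$.
- If $J=\{j\}$ with $j\ge1$, then $x_j\ge1-1/(3d)$. The $b$ remaining agents have cost greater than $j-1$, so they are unserved whenever $l<j$. The average number unserved is at least
$$f(1-\mu_j)+bq^{d-j+1}=f+q^{d-j}\big(bq-f(1-q)\big)=f .$$

Hence $\gamma_{\rm cvx}\le q^d$. Finally, $n\ge(d+1)f$ implies $q\le dr$. ∎

## 6 Optimization with a known target

The constructions so far exploit the algorithm's uncertainty about $v(\mathcal H)$. A target removes this uncertainty.

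Call an $m$-set $S$ **plausible** if $v(S)\le\tau$. For a distribution $\mu$ on plausible sets, let $p_i=\Pr_{S\sim\mu}[i\notin S]$, so that $\sum_ip_i=f$. If $\mathcal H\sim\mu$, an independent random output $\widehat x$ leaves
$$\sum_i(1-p_i)\Pr[Q_i(\widehat x)>\tau] \tag{8}$$
non-faulty agents unserved in expectation.

Our outputs come from a finite set: the points $y(S)$, and one Radon point for each $(d+2)$-tuple of them. By von Neumann's minimax theorem, if every $\mu$ has a response making (8) at most $B$, then a single output distribution achieves $B$ against every plausible set.

**Claim 5.** *For arbitrary continuous costs with a target, $\gamma^{\rm tar}=f/n$.*

*Proof.* Given $\mu$, draw $S\sim\mu$ and output $y(S)$. Then (8) is at most $\sum_ip_i(1-p_i)\le f-f^2/n$.

Conversely, use (3) with a list of all $m$-sets, all $v_l=0$, and $\tau=0$. Choose $\mathcal H$ uniformly. At any point, at most $m$ agents have cost zero, and each is non-faulty with probability $m/n$. The average number unserved is at least $m-m^2/n=f(1-f/n)$. ∎

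For convex costs, a natural hard instance has $d+1$ groups, each accepting only one facet of a simplex. Its saving is $1/(d+1)$, which one might expect to be the worst case. The next claim shows that the correct order is $1/d^2$ when $f\ge d$ and $n\ge d^2f$.

**Claim 6.** *For convex costs on $[0,1]^d$ with a target, the following hold.*

*(a) For all $1\le f<n$,*
$$\gamma^{\rm tar}_{\rm cvx}\ge\max\Big\{\frac fn,\ \frac1{1+\binom{d+2}2}\Big\}.$$

*(b) If $R\ge16$ is a power of two, $d\ge4R+2$, $f\ge R$ and $n\ge R^2f$, then $\gamma^{\rm tar}_{\rm cvx}\le5/R^2$.*

*Consequently, $\gamma^{\rm tar}_{\rm cvx}=\Theta(f/n+1/d^2)$ whenever $f\ge d$, with absolute constants.*

*Proof.* For (a), the bound $f/n$ follows from Claim 5. Let $C=\binom{d+2}2$ and $\beta=1/(1+C)$. Given $\mu$, with probability $1-\beta$ output $y(S)$ for $S\sim\mu$. With probability $\beta$, output the Radon point of $d+2$ independent such points.

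Agent $i$ exceeds the target at the Radon point only if at least two of the sampled sets omit $i$. This has probability at most $Cp_i^2$. Since $\beta C=1-\beta$, the quantity (8) is at most
$$(1-\beta)\sum_i(1-p_i)(p_i+p_i^2)\le(1-\beta)f .$$

For (b), we first prove a lemma. Let $N=R^2$, and put
$$c_t=\big(t/N,(t/N)^2,\dots,(t/N)^d\big)\in X,\qquad t\in[N].$$
A **representation** of $x$ is a probability distribution $\lambda$ on $[N]$ with $x=\sum_t\lambda_tc_t$. All representations of $x$ give the same mean to each polynomial in $t$ of degree at most $d$.

**Lemma 1.** *Let $2\le k\le d/2$, and suppose that $x$ has a representation. Then either the representation is unique, or there are integers $s_1<\dots<s_k$ in $[N]$ such that every representation puts positive weight on each interval $(s_j,s_{j+1}]$.*

*Proof of Lemma 1.* Suppose that some representation has support $A$ with $|A|\le k$. The polynomial $\prod_{a\in A}(t-a)^2$ has mean zero, so every representation is supported in $A$. The means of the Lagrange interpolation polynomials for $A$ then determine the weights. The representation is unique.

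Otherwise, every representation has more than $k$ support points. Fix one. By Gram–Schmidt, there is a monic polynomial $p$ of degree $k$ such that $pg$ has mean zero whenever $\deg g<k$.

Let $g$ be the product of the factors $t-\xi$ over the points $\xi\in(1,N)$ where $p$ changes sign. Then $pg$ does not change sign on $[1,N]$ and has at most $k$ distinct zeros. Its mean is therefore nonzero, which forces $\deg g=k$. So $p$ has simple zeros $\xi_1<\dots<\xi_k$ in $(1,N)$.

For $j<k$, consider the polynomial
$$\frac{p(t)^2}{(t-\xi_j)(t-\xi_{j+1})}.$$
It has mean zero by orthogonality. Its degree is at most $d$, so this holds under every representation. Outside $(\xi_j,\xi_{j+1})$, it is non-negative and vanishes only at zeros of $p$. A representation with no weight in that interval would thus have at most $k$ support points, which is excluded.

In particular, each interval $(\xi_j,\xi_{j+1})$ contains an integer. The integers $s_j=\lfloor\xi_j\rfloor$ are therefore distinct and have the required property. ∎

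We return to (b). Write $R=2^b$. A **block** is a subset of $[N]$ of the form $\{(a-1)2^\ell+1,\dots,a2^\ell\}$, with $0\le\ell\le b$. There are $R$ blocks of the largest size $R$. Set
$$w=\lceil f/R\rceil\le2f/R,\qquad w_0=f-bw\ge f/2,$$
where the last inequality uses $4b\le R$.

Assign $w_0$ agents to each singleton block and $w$ agents to every other block. An agent of block $I$ has the convex cost
$$Q(x)=\operatorname{dist}\big(x,\ \operatorname{conv}\{c_t:t\notin I\}\big).$$
This uses at most $N(w_0+w)\le Nf\le n$ agents. Give all other agents cost zero, and let $\tau=0$.

Choose $t\in[N]$ uniformly, and make faulty the agents whose block contains $t$. There are exactly $w_0+bw=f$ of them. Everyone else has cost zero at $c_t$, so the promise holds. An agent of block $I$ is non-faulty with probability $1-|I|/N$.

Fix $x\in X$. Say that a block *rejects* $x$ if its agents have positive cost at $x$. This happens exactly when every representation of $x$ puts positive weight on the block. Apply Lemma 1 with $k=2R+1$. There are three cases.

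- Suppose $x$ has no representation, or a unique one with at least two support points. Then two singleton blocks reject $x$. The average number unserved is at least $2w_0(1-1/N)\ge f(1-1/R^2)$.
- Suppose $x$ has a unique representation, supported at one point. All blocks containing that point reject $x$. The average number unserved is at least
$$f-\frac{w_0}N-\frac wN\sum_{\ell=1}^b2^\ell\ge f\Big(1-\frac5{R^2}\Big).$$
- Otherwise, mark the integers $s_1,\dots,s_k$ from the lemma. Every block containing two marks rejects $x$. By induction on its size, a block with $a$ marks has at least $a-1$ sub-blocks, counting itself, that contain two or more marks. Summing over the $R$ largest blocks, at least $k-R=R+1$ non-singleton blocks reject $x$. The average number unserved is at least
$$(R+1)\,w\,(1-1/R)\ge f(1-1/R^2).$$

This proves (b).

For the final assertion, suppose $f\ge d$, and let $M=\min\{(d-2)/4,\sqrt{n/f}\}$. If $M\ge16$, apply (b) with the largest power of two $R\le M$. This gives $\gamma^{\rm tar}_{\rm cvx}\le20/M^2=O(f/n+1/d^2)$. If $M<16$, then $f/n+1/d^2$ is bounded below by an absolute constant, and the bound $\gamma^{\rm tar}_{\rm cvx}\le1$ suffices. Part (a) gives the matching lower bound. ∎

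## 7 Summary

We studied how far randomization improves the all-but-$f$ guarantee of Liu and Vaidya. For arbitrary continuous costs, we gave an exactly optimal algorithm. It serves a constant expected fraction of the non-faulty agents whenever they form a constant fraction of the system. When faults are rare, its saving is only $r^{(1+o(1))/r}$. We also determined the order of the saving with convex costs, with a known target, and with both, in the ranges stated in Claims 4–6.

Three questions remain open. The optimal guarantee at $n=2f+1$ is located only between $1/3$ and $1/e+O(1/f)$. Claim 6 does not settle the range $f<d$. Finally, our algorithms search over exponentially many sets, and we have not shown that the same guarantees can be obtained efficiently.

## References

[1] S. Liu and N. H. Vaidya. Byzantine fault-tolerant min-max optimization. arXiv preprint, May 2022.

[2] L. Su and N. H. Vaidya. Byzantine multi-agent optimization: Part I. arXiv:1506.04681, 2015.

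[3] A. Adibi, A. Mitra, G. J. Pappas, and H. Hassani. Distributed statistical min-max learning in the presence of Byzantine agents. arXiv:2204.03187, 2022.

[4] S. Liu and N. H. Vaidya. Byzantine fault-tolerant distributed set intersection with redundancy. arXiv:2402.08809, 2024.

[5] A. Constantinescu and R. Wattenhofer. Byzantine game theory: Sun Tzu's boxes. arXiv:2502.14812, 2025.

[6] G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

[7] P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 51(4):683–692, 1984.

[8] K. L. Clarkson, D. Eppstein, G. L. Miller, C. Sturtivant, and S.-H. Teng. Approximating center points with iterative Radon points. *International Journal of Computational Geometry & Applications*, 6(3):357–377, 1996.

[9] D. Gale. Neighborly and cyclic polytopes. In *Convexity*, Proceedings of Symposia in Pure Mathematics 7, pages 225–232, 1963.

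[10] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.
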